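# A short proof of the convergence theorems for the wavelet regression estimator with m-END errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of He and Chen on the $p$th mean consistency, complete consistency, and rate of complete consistency of the fixed-design wavelet estimator with $m$-extended negatively dependent errors. Under their smoothness, design and moment assumptions, we obtain all three conclusions at every point of $(0,1)$, and the rate needs a lower moment than theirs. At the points $0$ and $1$, where the published statements can fail, we find the exact limit. The probabilistic part consists of one elementary tail bound, one integration and one counting argument.

**MSC:** 62G05; 60F15

**Keywords:** Wavelet estimator; Mean consistency; Complete consistency; Fuk–Nagaev inequality; $m$-extended negative dependence

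## 1 Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1, \tag{1}$$

with deterministic points $t_{ni}$ and random errors $\varepsilon_{ni}$. Partition $[0,1]$ into intervals $A_{n1},\dots,A_{nn}$ with $t_{ni}\in A_{ni}$. Given a real scaling function $\phi$ and a positive integer $k=k(n)$, put

$$E_0(x,y)=\sum_{j\in\mathbb Z}\phi(x-j)\phi(y-j),\qquad E_k(t,s)=2^kE_0(2^kt,2^ks).$$

The wavelet estimator of Antoniadis et al. [1] is

$$g_n(t)=\sum_{i=1}^n a_{ni}Y_{ni},\qquad a_{ni}=\int_{A_{ni}}E_k(t,s)\,ds. \tag{2}$$

Its consistency has been studied under several kinds of dependence. Li et al. [2] treated associated samples, Ding et al. [3] extended negatively dependent (END) errors, and Ding and Chen [4] widely orthant dependent errors. Our subject is the work of He and Chen [5] on $m$-END errors. The next two notions are due to Liu [6] and Wang et al. [7], respectively.

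**Definition 1.1** A finite family $\{X_i,i\in J\}$ is END with constant $M\ge1$ if, for all real $x_i$,

$$P\Big(\bigcap_{i\in J}\{X_i>x_i\}\Big)\le M\prod_{i\in J}P(X_i>x_i),\qquad P\Big(\bigcap_{i\in J}\{X_i\le x_i\}\Big)\le M\prod_{i\in J}P(X_i\le x_i).$$

**Definition 1.2** The variables $X_1,\dots,X_n$ are $m$-END with constant $M$ if every subfamily whose indices are at least $m$ apart is END with constant $M$. An array is $m$-END if its rows are, with $m$ and $M$ independent of the row (as is implicit in [5]).

**Definition 1.3** A random variable $\varepsilon$ stochastically dominates the array $\{\varepsilon_{ni}\}$ if $P(|\varepsilon_{ni}|>x)\le CP(|\varepsilon|>x)$ for some constant $C$ and all $n$, $i$ and $x\ge0$.

The proofs in [5] import the Marcinkiewicz–Zygmund and Rosenthal inequalities for $m$-END variables, along with estimates for the bias, the weights and truncated moments. Each of the two theorems on complete consistency then needs its own two-sided truncation, recentering, and nested decomposition of series.

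We use instead the exponential method of Fuk and Nagaev [8]. It was carried over to END variables by Chen et al. [9], Shen [10] and Zhang [11], and an exponential inequality for $m$-END variables appears in [7]. Lita da Silva [12] has used such inequalities to shorten proofs of complete convergence for END arrays. Our other tool is a count of the large summands. Like the moment order $1+1/\alpha$ below, it goes back to the work of Pruitt [13] and Rohatgi [14] on independent variables.

The simplification comes from observing that a crude Fuk–Nagaev bound is enough for all three theorems, and that this bound follows in a few lines from the definition of $m$-END. No moment inequality for sums, recentering or truncated moment is needed, and the two theorems on complete consistency have a single proof. We also prove the wavelet estimates, so none of the cited results is assumed.

Below, $C$ is a positive constant that may change between occurrences. It may depend on $t$ and the other fixed parameters, but not on $n$, $k$ or $i$. The indicator of $A$ is $I(A)$. We write $\hat G(\xi)=\int G(x)e^{-\mathrm i\xi x}dx$, and $G\in H^\nu$ means $\int|\hat G(\xi)|^2(1+\xi^2)^\nu d\xi<\infty$.

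Section 2 states the results, Sect. 3 proves two lemmas, and Sect. 4 deduces the results from them.

## 2 Main results

We work under the following conditions.

- $(A_1)$ $g$ is continuous on $[0,1]$.
- $(A_1)'$ $g$ is the restriction to $[0,1]$ of a continuous function $G\in H^{3/2}$.
- $(A_2)$ $\phi$ is continuous, its integer translates are orthonormal, $\int\phi=1$, and $|\phi(x)|\le C(1+|x|)^{-5}$.
- $(A_3)$ Each $A_{ni}$ has length at most $C/n$.

*Remark 2.1* These conditions follow from the corresponding conditions in [5]. There $g$ is Lipschitz of some order $\gamma>0$ and belongs to $H^\nu$, with $\nu>1/2$ for consistency and $\nu\ge3/2$ for the rate. The function $\phi$ is Lipschitz and rapidly decreasing, with $\hat\phi(0)=1$. Orthonormality is part of the definition of a scaling function in [1].

To cover the whole interval, define $g^*(t)=\kappa(t)g(t)$, where

$$\kappa(t)=1\quad(0<t<1),\qquad \kappa(0)=\int_0^\infty E_0(0,y)\,dy,\qquad \kappa(1)=1-\kappa(0).$$

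In particular, **$g^*=g$ on $(0,1)$**. Throughout this section, $\{\varepsilon_{ni}\}$ is an $m$-END array with zero means, $t\in[0,1]$ is fixed, and $k\to\infty$.

We begin with convergence in the mean.

**Theorem 2.1** *Let $(A_1)$–$(A_3)$ hold, and let $2^k/n\to0$. If $\sup_{n,i}E|\varepsilon_{ni}|^p<\infty$ for some $p>1$, then*

$$E|g_n(t)-g^*(t)|^p\to0.$$

The second result gives complete convergence.

**Theorem 2.2** *Let $(A_1)$–$(A_3)$ hold, and let $2^k/n=O(n^{-\alpha})$ with $0<\alpha<1$. If the errors are stochastically dominated by $\varepsilon$ and $E|\varepsilon|^{1+1/\alpha}<\infty$, then*

$$\sum_{n=1}^\infty P\big(|g_n(t)-g^*(t)|>\eta\big)<\infty\quad\text{for every }\eta>0.$$

The third gives its rate.

**Theorem 2.3** *Let $(A_1)'$, $(A_2)$ and $(A_3)$ hold, let $2^k/n=O(n^{-\alpha})$, and let $0<r<\alpha<1$. If the errors are stochastically dominated by $\varepsilon$ and $E|\varepsilon|^{(2+2\alpha)/(2\alpha-r)}<\infty$, then*

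$$|g_n(t)-g^*(t)|=O(\sqrt k/2^k)+o(n^{-r/2})\quad\text{completely}.$$

*That is, there is a constant $C$ such that*

$$\sum_{n=1}^\infty P\big(|g_n(t)-g^*(t)|>C\sqrt k/2^k+\eta n^{-r/2}\big)<\infty\quad\text{for every }\eta>0.$$

Taking $\alpha=2/3$, and noting that $n^{-1/3}\sqrt{\log n}=o(n^{-r/2})$ for $r<2/3$, we get the following.

**Corollary 2.1** *Let $(A_1)'$, $(A_2)$ and $(A_3)$ hold, let $2^k\asymp n^{1/3}$, and let $0<r<2/3$. If the errors are stochastically dominated by $\varepsilon$ and $E|\varepsilon|^{10/(4-3r)}<\infty$, then $|g_n(t)-g^*(t)|=o(n^{-r/2})$ completely.*

*Remark 2.2* Wherever $g^*(t)=g(t)$, these four statements contain those with the same numbers in [5]. The last two are stated there with moments of order $2+2/\alpha$ and $5$. Both exceed the orders required here for every admissible $r$. The additional term $O(n^{-\gamma})$ in [5, Theorem 2.3] is not needed.

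*Remark 2.3* The statements in [5] assert the limit $g(t)$ for all $t\in[0,1]$. By uniqueness of limits, they hold at an endpoint if and only if $g^*(t)=g(t)$, so our theorems recover them at every point where they are true. If $g\in H^\nu$ is understood to refer to the extension of $g$ by zero, then $g(0)=g(1)=0$, and $g^*=g$ on all of $[0,1]$.

Under the usual meaning, that $g$ is the restriction of an $H^\nu$ function, the endpoint assertion is false. The function $g\equiv1$ is then admissible, but its two endpoint limits $\kappa(0)$ and $\kappa(1)$ add up to $1$ and cannot both equal $1$. Boundary bias is a familiar feature of wavelet regression; see, for example, [15].

## 3 Two lemmas

The first lemma is the only place where the dependence assumption enters.

**Lemma 3.1** *Let $X_1,\dots,X_n$ be $m$-END with constant $M$ and zero means, and let $Z_i=a_iX_i$ with $a_i\in\mathbb R$. Let $1\le\theta\le2$ and $V=\sum_iE|Z_i|^\theta<\infty$. Then for all $q,y>0$,*

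$$P\Big(\Big|\sum_{i=1}^nZ_i\Big|>2mqy\Big)\le\sum_{i=1}^nP(|Z_i|>y)+4meM\Big(\frac V{y^\theta}\Big)^q. \tag{3}$$

*Proof* By scaling we may take $y=1$. The cases $V=0$ and $V\ge1$ are trivial, so let $L=1/V>1$. The function $f(z)=L^{\min(z,1)}$ satisfies

$$f(z)\le1+z\log L+L|z|^\theta,\qquad z\in\mathbb R. \tag{4}$$

For $|z|\le1$ this holds because $\sum_{j\ge2}(z\log L)^j/j!\le Lz^2\le L|z|^\theta$. For $z>1$ the right side is at least $L$, and for $z<-1$ it is at least $1$, since $L\ge\log L$. As $EZ_i=0$, (4) gives $Ef(\pm Z_i)\le\exp(LE|Z_i|^\theta)$.

Sort the indices with $a_i\ne0$ into at most $2m$ classes, according to the residue of $i$ modulo $m$ and the sign of $a_i$. For each class $J$ and each $\sigma=\pm1$,

$$E\prod_{i\in J}f(\sigma Z_i)\le M\prod_{i\in J}Ef(\sigma Z_i)\le Me^{LV}=eM. \tag{5}$$

To verify the first inequality, note that $\{X_i,i\in J\}$ is END and that $f=\int_0^LI(f>u)\,du=\int_0^LI(f\ge u)\,du$. Let $0<u_i<L$. If $\sigma a_i>0$ on $J$, the events $\{f(\sigma Z_i)>u_i\}$ have the form $\{X_i>x_i\}$. If $\sigma a_i<0$ on $J$, the events $\{f(\sigma Z_i)\ge u_i\}$ have the form $\{X_i\le x_i\}$. In either case, integrate the corresponding inequality of Definition 1.1 over $(u_i)\in(0,L)^J$.

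If $|\sum_iZ_i|>2mq$ and all $|Z_i|\le1$, then $\sum_{i\in J}\sigma Z_i>q$ for one of the at most $4m$ pairs $(J,\sigma)$, and so $\prod_{i\in J}f(\sigma Z_i)>L^q$. By (5) and Markov's inequality, this last event has probability at most $eMV^q$ for each pair. $\square$

*Remark 3.1* Inequality (3) is a weak form of the Fuk–Nagaev inequality, and we do not claim it as new. For the product inequality in (5), see [9]. The closest argument we know is that of [11, Theorem 3.1(c)], which uses the same capped exponential and also integrates the tail bound to obtain moments. It relies on the monotonicity of $(e^x-1-x)/x^2$ and an optimized exponent, and it requires second moments. Here (4) and the choice $L=1/V$ replace those steps and also cover $\theta<2$, as Theorem 2.1 requires.

The second lemma is deterministic. Bounds of this kind originate in [1], and the two properties of $E_0$ with which the proof begins are standard in wavelet theory. Write

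$$h=2^{-k},\qquad \omega(h)=\sup\{|g(x)-g(y)|:x,y\in[0,1],\ |x-y|\le h\}.$$

**Lemma 3.2** *Let $(A_1)$–$(A_3)$ hold, let $2^k=O(n)$, and fix $t\in[0,1]$. Then*

$$\sum_{i=1}^n|a_{ni}|\le C,\qquad \max_i|a_{ni}|\le C2^k/n, \tag{6}$$

*and $b_n=\sum_ia_{ni}g(t_{ni})-g^*(t)$ satisfies $|b_n|\le C(\omega(h)+h)$. If $(A_1)'$ holds as well, then $|b_n|\le C\sqrt k/2^k$.*

*Proof* We have $1+|x-y|\le(1+|x-j|)(1+|y-j|)$, and $\sum_j(1+|x-j|)^{-2}$ is bounded. The decay of $\phi$ therefore gives $|E_0(x,y)|\le C(1+|x-y|)^{-3}$, that is,

$$|E_k(t,s)|\le Ch^{-1}(1+|t-s|/h)^{-3}. \tag{7}$$

Together with $(A_3)$, this proves (6).

The function $\Phi(x)=\sum_j\phi(x-j)$ is continuous and has period $1$. Moreover, $\int_0^1\Phi=\int_{\mathbb R}\phi=1$, and $\int_0^1\Phi^2=\int_{\mathbb R}\phi\Phi=1$ by orthonormality. Hence $\int_0^1(\Phi-1)^2=0$, and $\int_{\mathbb R}E_0(x,y)\,dy=\Phi(x)=1$ for all $x$.

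Let $D$ be $\mathbb R$, $[0,\infty)$ or $(-\infty,1]$ according as $0<t<1$, $t=0$ or $t=1$. A change of variable gives $\int_DE_k(t,s)\,ds=\kappa(t)$, where for $t=1$ we use $E_0(2^k,2^k+y)=E_0(0,y)$. The set $D\setminus[0,1]$ lies at a positive distance from $t$, so (7) yields

$$\Big|\sum_ia_{ni}-\kappa(t)\Big|\le Ch.$$

For $s\in A_{ni}$ we have $|t_{ni}-t|\le|s-t|+Ch$, because $1/n\le Ch$. Moving from $t$ to $t_{ni}$ in steps of length at most $h$ shows that $|g(t_{ni})-g(t)|\le C(1+|s-t|/h)\omega(h)$. By (7),

$$\Big|\sum_ia_{ni}\big(g(t_{ni})-g(t)\big)\Big|\le C\omega(h)\int_{\mathbb R}(1+|u|)^{-2}du\le C\omega(h).$$

The last two displays give $|b_n|\le C(\omega(h)+h)$.

Under $(A_1)'$, the Cauchy–Schwarz inequality shows that $\hat G$ is integrable. Fourier inversion and the same inequality then give

$$\omega(h)^2\le C\Big(\int|\hat G(\xi)|\min(1,h|\xi|)\,d\xi\Big)^2\le C\int\frac{\min(1,h^2\xi^2)}{(1+\xi^2)^{3/2}}\,d\xi\le Ch^2\int_0^{1/h}\frac{d\xi}{1+\xi}+C\int_{1/h}^\infty\frac{d\xi}{\xi^3}\le Ckh^2.$$

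This proves the last assertion. $\square$

## 4 Proofs of the main results

Put $S_n=\sum_ia_{ni}\varepsilon_{ni}$. By (1) and (2), $g_n(t)-g^*(t)=b_n+S_n$. Lemma 3.2 shows that $b_n\to0$ under $(A_1)$ and that $b_n=O(\sqrt k/2^k)$ under $(A_1)'$, so only $S_n$ remains to be estimated. Whenever $\theta>1$ and $\sup_{n,i}E|\varepsilon_{ni}|^\theta<\infty$, (6) gives

$$V_n(\theta):=\sum_{i=1}^nE|a_{ni}\varepsilon_{ni}|^\theta\le C(2^k/n)^{\theta-1}. \tag{8}$$

*Proof of Theorem 2.1* Take $\theta=\min(p,2)$ and $q=p$ in (3), and use this bound for $y>\delta$, where $\delta>0$ is fixed. Then

$$E\Big|\frac{S_n}{2mp}\Big|^p=\int_0^\infty py^{p-1}P(|S_n|>2mpy)\,dy\le\delta^p+V_n(p)+CV_n(\theta)^p\int_\delta^\infty y^{p-1-\theta p}\,dy.$$

The last integral is finite since $\theta>1$, and $V_n(p)$ and $V_n(\theta)$ tend to $0$ by (8). Let $n\to\infty$ and then $\delta\to0$. $\square$

*Proof of Theorems 2.2 and 2.3* Set $\beta=0$ for Theorem 2.2 and $\beta=r/2$ for Theorem 2.3. In both cases $0\le\beta<\alpha/2$, the moment assumption reads $E|\varepsilon|^{(1+\alpha)/(\alpha-\beta)}<\infty$, and it suffices to show that

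$$\sum_{n=1}^\infty P(|S_n|>\eta n^{-\beta})<\infty\quad\text{for every }\eta>0. \tag{9}$$

The assumed moment has order greater than $2$. Integrating the tail bound in Definition 1.3 gives $\sup_{n,i}E\varepsilon_{ni}^2\le CE\varepsilon^2<\infty$, so $V_n(2)\le Cn^{-\alpha}$ by (8). Apply (3) with

$$\theta=2,\qquad q=\frac2{\alpha-2\beta},\qquad y=y_n=\frac{\eta n^{-\beta}}{2mq}.$$

By stochastic domination,

$$P(|S_n|>\eta n^{-\beta})\le C\,EN_n+Cn^{-2},\qquad\text{where } N_n=\#\{i:|a_{ni}\varepsilon|>y_n\}.$$

The first bound in (6) gives $N_n\le y_n^{-1}\sum_i|a_{ni}\varepsilon|\le Cn^\beta|\varepsilon|$. The second gives $|a_{ni}|\le Cn^{-\alpha}$, so $N_n=0$ unless $n\le T:=(C|\varepsilon|)^{1/(\alpha-\beta)}$. Therefore, at every sample point,

$$\sum_{n=1}^\infty N_n\le C|\varepsilon|\,T^{1+\beta}\le C|\varepsilon|^{(1+\alpha)/(\alpha-\beta)}.$$

Taking expectations proves (9). $\square$
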